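\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\comp}{\textnormal{\textsc{cr}}}
\newcommand{\pr}{\operatorname{prec}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\RBIS}{\textnormal{\textsc{Rbis}}\xspace}
\newcommand{\SIS}{\textnormal{\textsc{Sis}}\xspace}
\newcommand{\Walk}{\textnormal{\textsc{Walk}}\xspace}
\newcommand{\Locate}{\textnormal{\textsc{Locate}}\xspace}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}

\title{Online Search with Query-Based Predictions:\\ Optimal Tradeoffs for Every Value of the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
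\maketitle

\begin{abstract}
In online search, a seller observes prices from a known range $[m,M]$ one at a time, and must commit to one of them without seeing the rest. In the query-based prediction model, the seller may first ask $n$ binary queries about the prices. An unknown number $\eta$ of the responses are wrong, and the seller must tolerate up to $H$ of them. Angelopoulos, Kamali and Zhang obtained competitive ratio $(M/m)^{2^{2H-n/2}}$ for $H\le n/4$. This bound, like the stronger ones that follow from R\'enyi--Ulam games and feedback codes, charges the seller for $H$ errors however few occur.

We determine the optimal dependence on the actual error, up to lower-order terms. For every $H<n$ we give an efficient deterministic algorithm that asks only comparison queries and has competitive ratio at most $(M/m)^{2^{-\Phi(n-H,\eta)+O(n^{2/3})}}$ simultaneously for all $\eta\le H$, where $\Phi$ is an explicit function. We prove a matching lower bound for each $\eta$, which holds for arbitrary binary queries. Hence the resulting one-parameter family describes the whole Pareto frontier of deterministic algorithms. One of its members needs no information on the error, and for large $n$ still improves on the bound of Angelopoulos, Kamali and Zhang evaluated at $H=\eta$.
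\end{abstract}

\section{Introduction}
\label{sec:introduction}

{\em Online search} models the sale of a single item in a fluctuating market. A price from a known range $[m,M]$ is offered each day. The player either takes it, which ends the game, or gives it up for good. The number of days is unknown, and a player who is still waiting on the last day receives the last price. An algorithm is judged by its {\em competitive ratio}, the largest possible ratio of the best price $p^*$ to the price obtained. El-Yaniv et al.~\cite{EFKT} showed that the best deterministic ratio is $\sqrt{M/m}$.

Predictions allow better ratios. Angelopoulos, Kamali and Zhang~\cite{AKZ} studied predictions that consist of the responses to $n$ binary queries. The {\em error} $\eta$ is the number of wrong responses, and the algorithm is given a {\em tolerance} $H\geq\eta$. Their main result is that, for $H\le n/4$, a robust binary search called \RBIS has competitive ratio at most $(M/m)^{2^{2H-n/2}}$. Error-free responses had been studied earlier in~\cite{CHKK}. To compare bounds of this form, let us say that a ratio of $(M/m)^{2^{-b}}$ has {\em precision} $b$. Thus \RBIS guarantees precision $n/2-2H$, and each further unit of precision replaces the ratio by its square root.

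Stronger bounds are known. Using the R\'enyi--Ulam strategy of Rivest et al.~\cite{RMKWS}, Angelopoulos and Kamali~\cite{AK} obtained precision $\log(U+1)$, where $U=\lfloor 2^{n-H}/\sum_{i\le H}\binom{n-H}{i}\rfloor$. More can be extracted from coding theory. Berlekamp~\cite{Ber} and Zigangirov~\cite{Zig} determined the optimal rate $R(\tau)$ of binary codes with feedback that correct a fraction $\tau$ of errors; see~\cite{MPVW} for a detailed account. Zigangirov's encoder answers comparison queries about its message. Using his code to select a reservation price therefore gives precision $R(\tau)n-o(n)$ for $H=\tau n$, and this is asymptotically optimal when $\eta=H$.

All of these guarantees are functions of $H$, a limitation that is pointed out in~\cite[Section~6]{AK}. A cautious player chooses $H$ large, and is then promised nothing in return if the responses turn out to be good. For $H\ge n/3$ the guaranteed precision is $o(n)$ even if every response is correct. In contrast, when the prediction is an estimate of $p^*$, both the extreme cases~\cite{Sun} and the dependence on the actual error~\cite{AKZ,BCPA} have been analyzed in detail. In this work we determine this dependence in the query model.

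\subsection{Contribution}
\label{subsec:contribution}

Let $h$ be the binary entropy function, $\varphi=(1+\sqrt5)/2$ and $\alpha^*=(3-\sqrt5)/4\approx0.191$. For $s,\ell\ge0$ with $s+\ell>0$, define
\begin{equation}\label{eq:phi}
\Phi(s,\ell)=
\begin{cases}
(s+\ell)\bigl(1-h(\tfrac{\ell}{s+\ell})\bigr), & \text{if } \ell\le\alpha^*(s+\ell),\\[2pt]
\max\{0,\,(s-2\ell)\log\varphi\}, & \text{otherwise.}
\end{cases}
\end{equation}
In this notation, the Berlekamp--Zigangirov rate is $R(\tau)=\Phi(1-\tau,\tau)$. We also write
\[
\Delta=H^{2/3}+\sqrt{H\log n}+\log n .
\]
Note that $\Delta=O(n^{2/3})$, and that $\Delta=o(H)$ if $H/\log n\to\infty$.

\paragraph{An algorithm that pays only for the errors that occur}
Our main result, Theorem~\ref{th:main}, gives for every $H<n$ an algorithm $\SIS_H$ that asks $n$ comparison queries and has precision at least
\[
\Phi(n-H,\eta)-O(\Delta)\qquad\text{simultaneously for all }\eta\le H .
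\]
At $\eta=H$, the leading term is that of Berlekamp and Zigangirov. For $H\le n/3$, it grows by at least $2\log\varphi\approx1.39$ with every error that does not occur. For example, if $H=n/4$, then the precisions guaranteed by~\cite{AKZ},~\cite{AK} and~\cite{Zig} are about $0$, $0.06n$ and $0.17n$. That of $\SIS_H$ is about $0.36n$ when $\eta=H/2$, and $0.75n$ when $\eta=0$. The theorem also gives linear precision for tolerances beyond $n/3$, as long as $n-H-2\eta=\Omega(n)$.

\paragraph{Optimality for every error}
Theorem~\ref{th:lower} shows that an algorithm that tolerates $H$ errors, even in a very weak sense, has precision at most $\Phi(n-H,\eta)+O(\log n)$ at error $\eta$. This holds even if the algorithm asks arbitrary binary queries and is designed for this one value of $\eta$. It follows that {\em every} deterministic algorithm is matched by some $\SIS_H$ at all errors at once, up to $O(n^{2/3})$ in the precision (Corollary~\ref{cor:pareto}). We also obtain an {\em oblivious} algorithm, which is given no bound on the error, with precision at least $0.538n-2\eta-O(n^{2/3})$ (Corollary~\ref{cor:oblivious}).

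\paragraph{Techniques}
The main step is a single search strategy that attains the entire Berlekamp--Zigangirov curve (Theorem~\ref{th:locate}). Zigangirov's scheme has a parameter that is tuned to the error fraction, and each value of the parameter yields one tangent of the curve~\cite[Lemma~5]{MPVW}. Shayevitz and Feder~\cite{SF} adapt to an unknown noise level, but they use common randomness and succeed with high probability on an individual noise sequence. Our errors are chosen by an adversary who sees the queries.

Several ingredients are borrowed. Choosing queries that bisect a weight goes back to~\cite{Hor,Ber,RMKWS}, and using a weight that does not depend on the noise level is the idea of~\cite{SF}. Backtracking after contradictory responses appears in~\cite{FRPU,AKZ}, cancelling earlier responses appears in~\cite{Sch,ADL}, and ending with a confirmation phase is familiar from~\cite{YI}. The new element is a walk on a lazily refined partition, in which the numbers of Yes and No responses are forced to stay balanced. Balance costs almost no precision, and it ensures that about a third of the responses spent on any detour are wrong, wherever the best price lies.

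\subsection{Notation and definitions}
\label{subsec:notation}

Logarithms are in base 2, $n\ge2$, and $0<m<M$. All implicit constants are absolute. Algorithms are deterministic, and ask their queries adaptively before the first price is revealed. We denote by $\comp_\eta(A)$ the competitive ratio of $A$ over all price sequences and all responses of which at most $\eta$ are wrong. The precision $\pr_\eta(A)\ge0$ is defined by
\[
\comp_\eta(A)=(M/m)^{2^{-\pr_\eta(A)}}.
\]
We call $A$ {\em $H$-safe} if its profit is larger than $m$ whenever $p^*>\sqrt{mM}$ and at most $H$ responses are wrong. This is a mild requirement: it holds if $\comp_H(A)\le\sqrt{M/m}$, that is, if $H$ errors leave $A$ no worse than the best algorithm without predictions. To use a {\em reservation price} $q$ is to accept the first price that is at least $q$.

Write $p^*=m(M/m)^x$. If $x=0$ every algorithm is optimal, so we assume that $x\in(0,1]$. The comparison query with {\em threshold} $z\in\mathbb R$ is ``Is $x\le z$?''. A response is {\em wrong for} a point $y$ if it would be wrong in the case $x=y$.

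For $\alpha\in(0,\alpha^*]$, let $\Lambda_\alpha(s,\ell)=s\log(2-2\alpha)+\ell\log(2\alpha)$. This expression is concave in $\alpha$, and its unconstrained maximizer is $\ell/(s+\ell)$. Since $2-2\alpha^*=\varphi$ and $2\alpha^*=\varphi^{-2}$, we have
\begin{equation}\label{eq:sup}
\Lambda_{\alpha^*}(s,\ell)=(s-2\ell)\log\varphi
\quad\text{and}\quad
\Phi(s,\ell)=\max\Bigl\{0,\sup_{0<\alpha\le\alpha^*}\Lambda_\alpha(s,\ell)\Bigr\}.
\end{equation}
In particular, $\Phi(s,\ell)$ is nondecreasing in $s$, nonincreasing in $\ell$, and at most $s$. If a collection $S$ of responses has $s$ correct and $\ell$ wrong members for $y$, we set $\score_S(y)=\Lambda_\alpha(s,\ell)$. The parameter $\alpha$ appears only in the analysis, and {\em every bound on a score below holds for all $\alpha\in(0,\alpha^*]$.}

Let $\theta=\log(2-2\alpha)\in(0,1)$. The function $2\alpha(2-2\alpha)^2$ increases on $(0,\alpha^*]$ and equals 1 at $\alpha^*$. Hence
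\begin{equation}\label{eq:theta}
\text{a correct response adds $\theta$ to the score, and a wrong one adds at most $-2\theta$.}
\end{equation}

\section{Locating the Best Price}
\label{sec:locate}

In this section we compute an estimate $c$ such that every candidate $y$ for $x$ satisfies, roughly, $|y-c|\le2^{-\score(y)}$. Since this holds for all $\alpha$, we can choose $\alpha$ after the number of errors is known.

\subsection{Weights and partitions}

Let $I=(a,b]$ be an interval, and let $S$ be a collection of $u$ responses to queries with thresholds in $[a,b]$. Let $\ell(y)$ be the number of them that are wrong for $y$. Define the {\em weight}
\[
W(I,S)=\frac1{|I|}\int_I\mu_u(\ell(y))\,dy,
\qquad\text{where}\quad
\mu_u(\ell)=\frac{2^u}{(u+1)\binom u\ell}.
\]
The weight is positive, and $W(I,\emptyset)=1$. Let $W_\yes(z)$ and $W_\no(z)$ be the weights after a response Yes or No at threshold $z$ is added to $S$. Both are continuous and piecewise linear in $z$. Since $\mu_{u+1}(\ell)+\mu_{u+1}(\ell+1)=2\mu_u(\ell)$, we have
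\begin{equation}\label{eq:conserve}
W_\yes(z)+W_\no(z)=2W(I,S).
\end{equation}
The first lemma shows that if the weight is small, then a few cuts place each point of high score in a short piece. We write $B(u,\ell)=\sum_{i\le\ell}\binom ui$.

\begin{lemma}\label{lem:cut}
Let $r$ be an integer with $1\le r\le u$, and let $\gamma>0$. One can cut $I$ at no more than $2+\frac{4r}{\gamma}\log\frac{e(u+1)}{r}$ points, which do not depend on $\alpha$, so that for every resulting piece $J=(a',b']$ and every $y\in J$ with $\ell(y)\le r$,
\[
\score_S(y)\le\log\frac{|I|}{|J|}+\gamma+\log\bigl((u+1)W(I,S)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\nu(\ell)=2^u/B(u,\ell)$. Since $\alpha<1/2$, we have
$1\ge\sum_{i\le\ell}\binom ui\alpha^i(1-\alpha)^{u-i}\ge B(u,\ell)\,\alpha^\ell(1-\alpha)^{u-\ell}$. Therefore
\begin{equation}\label{eq:nu}
2^{\score_S(y)}\le\nu(\ell(y))\le(u+1)\,\mu_u(\ell(y)).
\end{equation}
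Moreover, for $1\le\ell\le u$,
\begin{equation}\label{eq:ratio}
1\le\frac{\nu(\ell-1)}{\nu(\ell)}\le1+\binom u\ell\Big/\binom u{\ell-1}=\frac{u+1}{\ell}.
\end{equation}

Sort the responses by threshold, breaking ties arbitrarily. For $0\le i\le u$, let $\ell_i$ be the number of No responses among the first $i$, plus the number of Yes responses among the others. The {\em rank} of $y$ is the number of responses with threshold smaller than $y$. If $y$ has rank $i$, then $\ell(y)=\ell_i$. We have $|\ell_i-\ell_{i-1}|=1$. We also have $\ell_i+\ell_{i'}\ge|i-i'|$, because each response between the two positions is counted in one of the two terms. Choose $i_0$ to minimize $\ell_{i_0}$. Then $\ell_i\ge|i-i_0|/2$ for all $i$, so all points with $\ell(y)\le r$ have their ranks in the window $|i-i_0|\le2r$.

By~\eqref{eq:ratio}, when $i$ moves from distance $j-1$ to distance $j$ from $i_0$, the quantity $\log\nu(\ell_i)$ changes by at most $\log(2(u+1)/j)$. Its total variation over the window is thus at most
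\[
2\sum_{j=1}^{2r}\log\frac{2(u+1)}{j}\le4r\log\frac{e(u+1)}{r}=:V,
\]
where we used $(2r)!\ge(2r/e)^{2r}$. Scan the window from left to right, and start a new group of ranks whenever the variation within the current group would exceed $\gamma$. This happens at most $V/\gamma$ times. The points whose ranks belong to one group form a half-open interval, possibly empty. Cut $I$ between consecutive groups and at the two ends of the window.

If $y\in J$ and $\ell(y)\le r$, then $\nu(\ell(y))\le2^\gamma\nu(\ell(y'))$ for all $y'\in J$. Integrating over $y'\in J$ and using~\eqref{eq:nu}, we obtain $|J|\,2^{\score_S(y)}\le2^\gamma(u+1)\,|I|\,W(I,S)$.
\end{proof}

\subsection{The balanced walk}

\paragraph{Algorithm description}
The procedure \Walk is given a number $T\geq1$ of queries and a partition of $(0,1]$ into $N$ half-open intervals, called {\em cells}. It refines the partition as it runs. Let $g=\lceil T^{1/3}\rceil$. One cell is {\em current}; the first one is arbitrary. Each endpoint $z$ of a cell holds a {\em pile} of earlier responses, initially empty. Each response on this pile carries a {\em vote}, either ``$x\le z$'' or ``$x>z$'', which is a logical consequence of the response. We maintain the invariant that all votes on all piles are true for the points of the current cell.

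The execution is divided into {\em visits}. In a visit to the current cell $I=(a,b]$, all thresholds lie in $[a,b]$, and they are chosen as in Lemma~\ref{lem:balance} below. A response is {\em outward} if it is Yes at threshold $a$ or No at threshold $b$. All other responses are {\em inward}. Each response causes one of the following actions.
\begin{itemize}
\item \textbf{Deposit:} An inward Yes is put on the pile of $b$, with vote ``$x\le b$''. An inward No is put on the pile of $a$, with vote ``$x>a$''.
\item \textbf{Cancel:} An outward response at an endpoint with a nonempty pile removes one response from that pile. By the invariant, it is the negation of the vote that it removes.
\item \textbf{Cross:} An outward response at an endpoint $z\notin\{0,1\}$ with an empty pile is put on that pile, as its own vote. The visit is {\em abandoned}, and a new visit starts in the cell on the other side of $z$.
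\item \textbf{Discard:} An outward response at $z\in\{0,1\}$ with an empty pile is ignored. It is wrong for every point of $(0,1]$.
\end{itemize}
Once a visit has collected a set $S$ of $g^2$ inward responses, it is {\em completed}. Then \Walk cuts $I$ by applying Lemma~\ref{lem:cut} to $S$, with $r=g^2$ and $\gamma=g$. The new endpoints receive empty piles, and a new visit starts in the leftmost piece of $I$. Cuts are never undone. All these actions preserve the invariant.

\paragraph{Analysis}
We first specify the thresholds. They keep the weight small and the inward responses balanced. The proof uses the cosine eigenfunction of a random walk confined to an interval.

\begin{lemma}\label{lem:balance}
The thresholds of a visit to $I=(a,b]$ can be chosen so that the following holds at all times. Let $S$ be the inward responses of the visit so far, let $u=|S|$, and let $D$ be the number of Yes responses minus the number of No responses in $S$. Then
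\[
W(I,S)\le5^g\qquad\text{and}\qquad|D|\le1+u/g .
\]
\end{lemma}

\begin{proof}
Let $w_u=2+\lfloor u/g\rfloor$ and $\Gamma_u=\prod_{i=0}^{u-1}1/\cos\frac{\pi}{2w_i}$. We maintain
\begin{equation}\label{eq:inv}
|D|<w_u\qquad\text{and}\qquad W(I,S)\le\Gamma_u\cos\frac{\pi D}{2w_u}.
\end{equation}
This suffices. Indeed, $\prod_{j\ge2}\cos\frac\pi{2j}\ge1-\sum_{j\ge2}\frac{\pi^2}{8j^2}>\frac15$, and each integer $j\ge2$ occurs $g$ times among the $w_i$, so $\Gamma_u\le5^g$.

Condition~\eqref{eq:inv} holds for $S=\emptyset$, and outward responses do not affect it. Suppose that it holds, and define
\[
\beta_\yes=\Gamma_{u+1}\cos\frac{\pi(D+1)}{2w_u},\qquad
\beta_\no=\Gamma_{u+1}\cos\frac{\pi(D-1)}{2w_u}.
\]
Then $\beta_\yes+\beta_\no=2\Gamma_u\cos\frac{\pi D}{2w_u}\ge2W(I,S)$. If $W_\no(a)\le\beta_\no$, choose the threshold $a$, at which only No is inward. Otherwise, if $W_\yes(b)\le\beta_\yes$, choose $b$, at which only Yes is inward. In the remaining case,~\eqref{eq:conserve} gives $W_\no(b)<\beta_\no<W_\no(a)$. Choose $z\in(a,b)$ with $W_\no(z)=\beta_\no$. By~\eqref{eq:conserve} again, $W_\yes(z)\le\beta_\yes$.

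In every case, an inward response leads to a difference $D'=D\pm1$ and a weight $W'$ with
$0<W'\le\Gamma_{u+1}\cos\frac{\pi D'}{2w_u}$.
Since $|D'|\le w_u$ and the cosine is positive, we have $|D'|<w_u\le w_{u+1}$. Replacing $w_u$ by $w_{u+1}$ does not decrease the cosine, so~\eqref{eq:inv} is preserved.
\end{proof}

The next lemma is the core of the analysis. It shows that a point gains a substantial score only from visits that brought the walk closer to it.

\begin{lemma}\label{lem:walk}
Let $S$ be the first $t\le T$ responses given to \Walk, and let $c$ be the right endpoint of the current cell after they are processed. Let $E=2N+40T^{2/3}$ and $y\in(0,1]\setminus\{c\}$. The following hold:
\begin{itemize}
\item[(i)] If $y$ and $c$ lie in the same initial cell $I$, then $\score_S(y)\le\log\frac{|I|}{|y-c|}+E$.
\item[(ii)] Otherwise, $\score_S(y)\le E$.
\end{itemize}
\end{lemma}

\begin{proof}
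Consider a response that was put on a pile, by Deposit or by Cross. Define its {\em value} as its contribution to $\score_S(y)$, plus the contribution of the response that cancelled it, if there is one. Discarded responses contribute negatively, so $\score_S(y)$ is at most the sum of all values. We use two facts.
\begin{itemize}
\item[(a)] If a response has been cancelled, or if its vote is false for $y$, then its value is at most $-\theta$. Otherwise its value is at most $\theta$.
\item[(b)] If its vote is true for $y$, then its value is at most its own contribution.
\end{itemize}
Both follow from~\eqref{eq:theta}. If the vote is false for $y$, then the response, which implies the vote, is wrong for $y$. If the vote is true, then a response that cancels it is wrong for $y$.

There are at most $T/g^2$ completed visits. Each makes at most $2+4g\log(2e)\le12g$ cuts, so there are at most $Z=N+12T/g$ endpoints other than $0$ and $1$. Let $F$ be the number of abandoned visits. Call a visit {\em useful} if it is completed and its cell contains both $y$ and $c$. We sum the values in four groups.

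\smallskip\noindent{\em Group 1: inward responses of useful visits.}
In case (ii) this group is empty. In case (i), let $I_1,\dots,I_k$ be the cells of the useful visits, in chronological order. Cells are only ever subdivided, so $I_1\subseteq I$, and $I_{i+1}$ is contained in the piece of $I_i$ that contains $y$. The votes of these responses are true for $y$. By (b) and Lemmas~\ref{lem:cut} and~\ref{lem:balance}, for $i<k$ the $i$-th useful visit has total value at most
\[
\log\frac{|I_i|}{|I_{i+1}|}+g+\log(g^2+1)+g\log5\le\log\frac{|I_i|}{|I_{i+1}|}+6g .
\]
The last one has total value at most $g^2$, and $|I_k|\ge|y-c|$. Hence the group has total value at most $\log\frac{|I|}{|y-c|}+6T/g+g^2$. This bound is nonnegative, so it also holds if $k=0$.

\smallskip\noindent{\em Group 2: inward responses of the other completed visits, and of abandoned visits.}
Consider such a visit, with cell $I'$. We claim that $I'$ has an endpoint at which all responses deposited by this visit have value at most $-\theta$. There are three cases.
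\begin{itemize}
\item The visit was abandoned. The endpoint that was crossed had an empty pile at that moment, so all deposits there had been cancelled.
\item The visit was completed and $c\notin I'$. Just after the visit, the current cell was contained in $I'$, and now it is not. The walk has therefore crossed an endpoint of $I'$ in the meantime, and again all earlier deposits there have been cancelled.
\item The visit was completed and $y\notin I'$. Then all its votes at the endpoint that separates $y$ from $I'$ are false for $y$.
\end{itemize}
In each case the claim follows from (a). The deposits at the other endpoint have value at most $\theta$ each. If the visit has $u$ inward responses, then by Lemma~\ref{lem:balance} the numbers of its deposits at the two endpoints differ by at most $1+u/g$. Its total value is thus at most $\theta(1+u/g)$. Summing over the visits, the group has total value at most $\theta F+T/g^2+T/g$.

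\smallskip\noindent{\em Group 3: responses that caused a Cross.}
There are exactly $F$ of them. An endpoint is crossed only when its pile is empty, so at each endpoint all but possibly the last of them have been cancelled. By (a), their total value is at most $-\theta F+2Z$.

\smallskip\noindent{\em Group 4: inward responses of the visit in progress.}
Their total value is at most $g^2$.

\smallskip
The terms $\theta F$ cancel. Apart from the logarithm in case (i), the sum of the four bounds is at most $2N+32T/g+2g^2$. This is at most $E$, because $T^{1/3}\le g\le2T^{1/3}$.
\end{proof}

\subsection{A search strategy for all values of the error}

Running \Walk on the single cell $(0,1]$ with $T=n$ already gives an estimate with a loss of $O(n^{2/3})$. To reduce the loss to $O(\Delta)$, we use \Walk only for the last $O(H+\log n)$ queries.

\paragraph{Algorithm description}
Let $C$ be a sufficiently large absolute constant, and set
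\[
T=\min\{n,\lceil C(H+\log n)\rceil\},\qquad n_0=n-T,\qquad\gamma=\sqrt{(H+1)\log n}.
\]
If $n_0=0$, the strategy \Locate runs \Walk on the single cell $(0,1]$. Otherwise it first asks $n_0$ queries, each at a threshold $z$ with $W_\yes(z)=W_\no(z)$, where the weights refer to the interval $(0,1]$ and to all responses so far. Such a $z$ exists by continuity, since $W_\yes(0)=W_\no(1)$ and $W_\no(0)=W_\yes(1)$. It then cuts $(0,1]$ by applying Lemma~\ref{lem:cut} to these responses, with $r=\min\{H+1,n_0\}$ and the above $\gamma$. Finally, it runs \Walk on the resulting partition with the remaining $T$ queries.

For $t\ge n_0$, let $c_t$ be the right endpoint of the current cell after $t$ responses in total. Let $\ell_t(y)$ be the number of the first $t$ responses that are wrong for $y$. Note that $n_0\le n-H$.

\begin{theorem}\label{th:locate}
There is an absolute constant $\kappa>0$ with the following property. For every $0\le H<n$, every sequence of responses to \Locate, every $t\in[n-H,n]$, and every $y\in(0,1]$ with $\ell=\ell_t(y)\le H$,
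\[
|y-c_t|\le2^{\kappa\Delta-\Phi(t-\ell,\ell)}.
\]
\end{theorem}

\begin{proof}
We may assume that $y\ne c_t$. By~\eqref{eq:sup}, and since $|y-c_t|\le1$, it suffices to show that for every $\alpha\in(0,\alpha^*]$,
\begin{equation}\label{eq:goal}
\Lambda_\alpha(t-\ell,\ell)\le\log\frac1{|y-c_t|}+O(\Delta).
\end{equation}
Both $T^{2/3}$ and $\gamma$ are $O(\Delta)$. If $n_0=0$, then~\eqref{eq:goal} is Lemma~\ref{lem:walk}(i).

Suppose that $n_0>0$. Let $S_0$ be the first $n_0$ responses, and $S_1$ the next $t-n_0$. By~\eqref{eq:conserve}, $W((0,1],S_0)=1$. By Lemma~\ref{lem:cut}, \Walk starts with $N\le3+4(H+1)\log(en)/\gamma\le13\gamma$ cells, and the initial cell $I$ that contains $y$ satisfies
\begin{equation}\label{eq:opening}
\score_{S_0}(y)\le\log\frac1{|I|}+\gamma+\log n .
\end{equation}

We claim that $c_t\in I$. There are at least $T-H$ responses in $S_1$, and at most $H$ of them are wrong for $y$. If $c_t\notin I$, then Lemma~\ref{lem:walk}(ii) with $\alpha=\alpha^*$ gives
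\[
(T-4H)\log\varphi\le26\gamma+40T^{2/3}.
\]
Each of $1$, $H$ and $\gamma$ is at most $H+\log n\le T/C$. Dividing by $T$, we get $(1-4/C)\log\varphi\le26/C+40C^{-1/3}$, which is false for large $C$. This proves the claim.

Lemma~\ref{lem:walk}(i) now gives $\score_{S_1}(y)\le\log(|I|/|y-c_t|)+O(\Delta)$ for every $\alpha$. Adding~\eqref{eq:opening} yields~\eqref{eq:goal}.
\end{proof}

\section{Online Search with Query-based Predictions}
\label{sec:search}

An accurate estimate of $x$ is not yet a good reservation price. If the reservation price exceeds $p^*$ by any amount, the profit may drop to $m$. We must therefore subtract a margin from the estimate, and the right margin depends on the unknown error. Our algorithm spends its last queries on finding this margin.

\subsection{Smooth Interval Search algorithm}

\paragraph{Algorithm description}
Let $K=n-H$, and for integers $j\ge0$ let
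\[
\delta_j=2^{\kappa\Delta+2-\Phi(K,j)}.
\]
The margins $\delta_j$ are nondecreasing in $j$, and they are at least $2^{-n}$. The algorithm {\em Smooth Interval Search} ($\SIS_H$) runs \Locate until some point $x_0$ has collected $K$ correct responses. It then repeatedly tests whether its current margin below $x_0$ is too small, and moves to the next margin each time it is told so. Algorithm~\ref{alg:sis} gives the details.

\begin{algorithm}[ht]
\caption{Smooth Interval Search ($\SIS_H$)}\label{alg:sis}
\begin{algorithmic}[1]
\State Run \Locate until the first time $t_0$ at which $K$ responses are correct for some $x_0\in(0,1]$.
\If{there is no such $t_0\le n$} \Comment{more than $H$ errors occurred}
\State \Return reservation price $\sqrt{mM}$
\EndIf
\State $j\gets t_0-K$
\For{each of the remaining $n-t_0$ queries} \Comment{confirmation phase}
\State Ask ``Is $x\le x_0-\delta_j$?''. If the response is Yes, set $j\gets j+1$.
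\EndFor
\State $\hat x\gets\max\{x_0-\delta_j,\,2^{-n}\}$
\State \Return reservation price $m(M/m)^{\hat x}$
\end{algorithmic}
\end{algorithm}

All functions of $y$ or $z$ that the algorithm examines are piecewise constant or piecewise linear, with $O(n)$ pieces. Hence it can be implemented with a polynomial number of arithmetic operations and evaluations of elementary functions.

\paragraph{Analysis}
Let $j_0=t_0-K=\ell_{t_0}(x_0)$. We first show that $x_0$ is a good estimate at all scales.

\begin{lemma}\label{lem:anchor}
Let $y\in(0,1]$ and $\ell=\ell_{t_0}(y)$. Then $\ell\ge j_0$. Moreover, if $\ell\le H$, then $|y-x_0|<\delta_\ell$.
\end{lemma}

\begin{proof}
At time $t_0$ no point has more than $K$ correct responses, so $\ell\ge j_0$. Suppose that $\ell\le H$. Consider the hypothetical execution in which \Locate continues for $\ell-j_0$ further queries, all of which are answered correctly for $y$. It reaches time $t=K+\ell\in[n-H,n]$ with $\ell_t(y)=\ell$ and $\ell_t(x_0)\le\ell$. Theorem~\ref{th:locate} applies to every sequence of responses. Together with the monotonicity of $\Phi$, it shows that both $y$ and $x_0$ are within $\delta_\ell/4$ of $c_t$.
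\end{proof}

\begin{theorem}\label{th:main}
For every $0\le H<n$, the algorithm $\SIS_H$ is $H$-safe, and for every $\eta\le H$,
\[
\comp_\eta(\SIS_H)\le(M/m)^{2^{-\Phi(n-H,\eta)+\kappa\Delta+3}}.
\]
\end{theorem}

\begin{proof}
Suppose that at most $\eta\le H$ responses are wrong. Then at least $K$ of the $n$ responses are correct for $x$, so $t_0$ exists. Let $\ell=\ell_{t_0}(x)\le\eta$, and let $j_1$ be the final value of $j$. By Lemma~\ref{lem:anchor}, $\ell\ge j_0$ and $|x-x_0|<\delta_\ell$.

We first show that the final margin is large enough, namely that $x>x_0-\delta_{j_1}$. Suppose not. Then $\delta_{j_1}<\delta_\ell$, and so $j_1<\ell$. All thresholds of the confirmation phase are at least $x_0-\delta_{j_1}\ge x$. Hence the only correct responses in this phase are its $j_1-j_0$ Yes responses. The total number of correct responses is then
\[
(t_0-\ell)+(j_1-j_0)=K+j_1-\ell<K,
\]
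a contradiction.

Next we show that the margin is not too large, namely that $j_1\le\eta$. This is clear if $j_1\le\ell$. Otherwise, since $j_0\le\ell$, the algorithm received a Yes at each of the counter values $j=\ell,\dots,j_1-1$. These responses are all wrong, because $x>x_0-\delta_\ell\ge x_0-\delta_j$. Therefore $\eta\ge\ell+(j_1-\ell)=j_1$.

Combining the two facts, we obtain
\[
0<x-(x_0-\delta_{j_1})<\delta_\ell+\delta_{j_1}\le2\delta_\eta .
\]
If $x\ge2^{-n}$, then $0\le x-\hat x\le2\delta_\eta$. The reservation price is then at most $p^*$, so the profit is at least $m(M/m)^{\hat x}>m$, and the ratio is at most $(M/m)^{2\delta_\eta}$. In particular, the algorithm is $H$-safe. If $x<2^{-n}$, then the ratio is at most $p^*/m\le(M/m)^{2^{-n}}\le(M/m)^{2\delta_\eta}$ as well.
\end{proof}

Fixing $H$ as a function of $n$ gives an algorithm that needs no information on the error.

\begin{corollary}\label{cor:oblivious}
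The algorithm $A=\SIS_{\lfloor n/3\rfloor}$ satisfies, for all $0\le\eta\le n$,
\[
\pr_\eta(A)\ge\Phi(2n/3,\eta)-O(n^{2/3})\ge0.538\,n-2\eta-O(n^{2/3}).
\]
\end{corollary}

\begin{proof}
For $\eta\le n/3$, the first inequality follows from Theorem~\ref{th:main}. For $\eta>n/3$ it is trivial, since $\Phi(2n/3,\eta)=0$. For the second inequality, take $\alpha=1/8$ in~\eqref{eq:sup}, and note that $\frac23\log\frac74>0.538$.
\end{proof}

\subsection{Lower bounds}

We now show that Theorem~\ref{th:main} is tight for each $\eta$. The following lemma is a form of Berlekamp's volume and translation bounds~\cite{Ber}. We include a proof in order to have an explicit error term.

\begin{lemma}\label{lem:berlekamp}
Let $K\ge1$ and $\eta\ge0$ be integers, and consider $N>4(K+\eta+1)2^{\Phi(K,\eta)}$ candidates. For every adaptive strategy of binary queries, there are two candidates and a sequence of $K+\eta$ responses of which at most $\eta$ are wrong for each of the two.
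\end{lemma}

\begin{proof}
We first find an integer $j$ with $0\le j\le\min\{\eta,K/2\}$ such that $t=K+\eta-3j$ and $\ell=\eta-j$ satisfy
\begin{equation}\label{eq:volume}
2^t/B(t,\ell)\le2(t+1)\,2^{\Phi(K,\eta)}.
\end{equation}
If $\eta\le\alpha^*(K+\eta)$, take $j=0$ and use the standard bound $\binom t\ell\ge2^{t\,h(\ell/t)}/(t+1)$. If $K\le2\eta$, take $j=\lfloor K/2\rfloor$. Then $t-\ell\le1$, so $B(t,\ell)\ge2^{t-1}$.

In the remaining case, take the smallest $j\geq0$ for which $\ell\le\alpha^*t$. Then $1\le j\le\eta<K/2$. Increasing $j$ by one decreases $\ell-\alpha^*t$ by $1-3\alpha^*<1$, so $\ell=\lfloor\alpha^*t\rfloor$. The binomial distribution with parameters $t$ and $\alpha^*$ therefore has a mode at $\ell$ or at $\ell+1$. The ratio of its probabilities at $\ell+1$ and at $\ell$ is $\frac{(t-\ell)\alpha^*}{(\ell+1)(1-\alpha^*)}<2$. Hence the probability at $\ell$, which equals $\binom t\ell2^{-t}\varphi^{t-3\ell}$, is at least $1/(2(t+1))$. Since $t-3\ell=K-2\eta$, we obtain~\eqref{eq:volume}.

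For each candidate, exactly $B(t,\ell)$ sequences of $t$ responses contain at most $\ell$ wrong ones. By~\eqref{eq:volume}, $N\cdot B(t,\ell)>2\cdot2^t$, so some sequence has this property for three candidates. We extend it by $3j$ responses, and from now on count only new wrong responses. Answer as the majority of the three candidates would, until one of them has $j+1$ wrong responses. If this happens, drop that candidate, and thereafter answer correctly for whichever of the other two has more wrong responses, breaking ties arbitrarily. Each response is wrong for at most one candidate that has not been dropped. A second candidate can reach $j+1$ only when the third has $j$, which would take at least $3j+2$ responses. So two candidates end with at most $\ell+j=\eta$ wrong responses in total.
\end{proof}

We apply the lemma to increasing price sequences of the kind used in~\cite{CHKK,AK}.

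\begin{theorem}\label{th:lower}
Let $0\le\eta\le H<n$. Every $H$-safe algorithm $A$ that asks $n$ arbitrary binary queries about the price sequence satisfies
\[
\pr_\eta(A)\le\Phi(n-H,\eta)+\log(n+1)+4 .
\]
\end{theorem}

\begin{proof}
Let $K=n-H$ and $N=\lfloor4(n+1)2^{\Phi(K,\eta)}\rfloor+1$. For $1\le i\le N$, let $q_i=m(M/m)^{1/2+i/(2N)}$, and let $\sigma_i$ be the sequence $q_1,\dots,q_i,m,\dots,m$ of length $N+1$. By Lemma~\ref{lem:berlekamp}, the first $K+\eta$ queries of $A$ can be answered so that, for some $i<i'$, at most $\eta$ responses are wrong for each of $\sigma_i$ and $\sigma_{i'}$. Answer the remaining $H-\eta$ queries correctly for $\sigma_{i'}$. The error is then at most $\eta$ for $\sigma_{i'}$, and at most $H$ for $\sigma_i$.

Since $A$ is $H$-safe and $q_i>\sqrt{mM}$, with these responses it accepts one of the first $i$ prices of $\sigma_i$. The two sequences agree on the first $i$ days, so it accepts the same price on $\sigma_{i'}$. Hence $\comp_\eta(A)\ge q_{i'}/q_i\ge(M/m)^{1/(2N)}$. The theorem follows, since $2N\le10(n+1)2^{\Phi(K,\eta)}$.
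\end{proof}

Thus, to first order, the tolerance is the only choice that the designer of an algorithm has to make.

\begin{corollary}\label{cor:pareto}
For every algorithm $A$ with $n$ arbitrary binary queries, there is an $H<n$ such that
\[
\pr_\eta(\SIS_H)\ge\pr_\eta(A)-O(n^{2/3})\qquad\text{for all }0\le\eta\le n .
\]
\end{corollary}

\begin{proof}
Precision is nonnegative, and nonincreasing in $\eta$. If $\pr_0(A)<1$, any $H$ will do. Otherwise let $H$ be the largest integer below $n$ with $\pr_H(A)\ge1$. Then $\comp_H(A)\le\sqrt{M/m}$, so $A$ is $H$-safe. For $\eta\le H$, combine Theorems~\ref{th:main} and~\ref{th:lower}. For $\eta>H$, either $\pr_\eta(A)<1$ or $H=n-1$. In the latter case, Theorem~\ref{th:lower} gives $\pr_\eta(A)\le\pr_0(A)=O(\log n)$.
\end{proof}

\section{Comparison of the bounds}
\label{sec:comparison}

Taking $\alpha=1/8$ in~\eqref{eq:sup} shows that, for $\eta\le H\le n/4$,
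\[
\Phi(n-H,\eta)\ge\tfrac34n\log\tfrac74-2\eta\ge(n/2-2H)+0.1\,n+2(H-\eta).
\]
Theorem~\ref{th:main} therefore improves the precision guaranteed for \RBIS by a linear term, over the whole range of that guarantee. Next, since $\log(2\alpha)\le-2\log\varphi$ for all $\alpha\le\alpha^*$, equation~\eqref{eq:sup} gives, for $\eta\le H\le n/3$,
\[
\Phi(n-H,\eta)\ge\Phi(n-H,H)+2(H-\eta)\log\varphi .
\]
By Theorem~\ref{th:lower}, no guarantee that depends only on $n$ and $H$ can exceed $\Phi(n-H,H)+O(\log n)$. In this range, Theorem~\ref{th:main} thus improves on every such guarantee as soon as $H-\eta$ exceeds a constant multiple of $\Delta$. Table~\ref{tab:compare} evaluates the leading terms.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|ccc}
 & \multicolumn{3}{c|}{Earlier guarantees, any $\eta\le H$} & \multicolumn{3}{c}{$\SIS_H$ (optimal)}\\
$H/n$ & \RBIS~\cite{AKZ} & \cite{AK} & via~\cite{Zig} & $\eta=H$ & $\eta=H/2$ & $\eta=0$\\ \hline
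$1/10$ & 0.300 & 0.447 & 0.531 & 0.531 & 0.667 & 0.900\\
$1/5$ & 0.100 & 0.151 & 0.278 & 0.278 & 0.447 & 0.800\\
$1/4$ & 0 & 0.061 & 0.174 & 0.174 & 0.357 & 0.750\\
$1/3$ & -- & 0 & 0 & 0 & 0.231 & 0.667\\
$2/5$ & -- & 0 & 0 & 0 & 0.139 & 0.600
\end{tabular}
\caption{Guaranteed precision divided by $n$, as $n\to\infty$. An entry $b$ corresponds to competitive ratio $(M/m)^{2^{-bn+o(n)}}$, so larger entries are better.}
\label{tab:compare}
\end{table}

These comparisons are asymptotic. We have not optimized the constant $\kappa$, and we make no claim for small numbers of queries, such as the value $n=25$ used in the experiments of~\cite{AKZ}. Likewise, when $H=O(\log n)$ and $\eta$ is close to $H$, the bound of~\cite{AK} may have the smaller additive loss.

\section{Conclusion}
\label{sec:conclusion}

With $n$ queries and tolerance $H$, the best possible precision at error $\eta$ is $\Phi(n-H,\eta)$, up to an additive $O(\Delta)$. A single algorithm with comparison queries attains it for all $\eta\le H$. To first order, nothing is gained by designing for a particular error, or by asking more general queries.

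The true order of the additive term remains open. Our lower bound treats each $\eta$ separately, and it is possible that being optimal for all errors at once costs more than $O(\log n)$. Finally, the proof of Theorem~\ref{th:main} produces a lower estimate of an unknown number that is valid under $H$ errors, and whose accuracy is governed by the actual error. It would be interesting to apply it to other problems with imperfect advice, such as the bidding and knapsack problems studied in~\cite{AK}.

\end{document}
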